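\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}_N}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tF}{\widetilde{\bar F}}
\allowdisplaybreaks

\title{\bf Extreme Continuous Treatment Effects under Unknown Measurement Error: Optimal Estimation and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

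\begin{document}
\maketitle

\begin{abstract}
We study the extreme quantile and tail mean effects of a continuous treatment that is recorded once, with an additive error of unknown distribution. There are no replicates, instruments or validation data. We determine the minimax rate up to logarithmic factors and show that it is the same as when the error distribution is known. For ordinary smooth errors the rate is polynomial. Besides the usual cost of deconvolution, its exponent contains a new term that compares the tail at the dose of interest with the heaviest tail at any dose. The main conditions are a treatment density that stays positive up to the ends of an unknown interval, a sufficiently regular propensity score, and a relevance condition that holds, for example, whenever the extreme value index is strictly monotone in the dose. With a finite-dimensional class of weights, the whole counterfactual distribution function is also recovered at the classical known-error rate. The method gives confidence bands that are simultaneous over doses and extreme levels.
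\end{abstract}

\section{Introduction}

This paper asks how well the effect of a continuous treatment on the far tail of an outcome can be learned when the treatment is mismeasured. Huang, Li and Peng (2022), henceforth HLP, introduced two measures of such effects, the extreme quantile treatment effect (EQTE) and the extreme average treatment effect (EATE). Their estimators need the exact dose $T$. Exposure to advertising, a pollutant or a nutrient is often recorded only as $W=T+U$, with no information on the law of $U$. For averages, such an error blurs the dose-response curve. For tails, it can erase the leading effect altogether. Suppose that $T$ is bounded and that $U$ is independent with a continuous positive density. Then $\Pb(Y>y\mid W=w)$ is within constant factors of $\Pb(Y>y)$ for each $w$. Every recorded dose therefore shows the same tail exponent, however small the variance of $U$ is.

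We keep the setting of HLP: unconfoundedness, Pareto-type tails with extreme value index $\gamma(t)$, and a treatment density bounded away from zero on an interval. Both the interval and the law of $U$ are unknown. Suppose that the model has $s$ derivatives in the dose, that the Pareto approximation has relative error $y^{-\beta}$, and that the characteristic function of $U$ decays no faster than $|\omega|^{-\nu}$. Under the conditions of Section~\ref{sec:frame}, and when the propensity score is not the bottleneck, the minimax rate at dose $t$ is $N^{-r(t)}$ up to logarithmic factors, where
\begin{equation}\label{eq:r}
\frac1{r(t)}=2+\frac{2\nu+1}{s}+\frac1\beta\Big\{\frac{2}{\gamma(t)}-\frac1{\max_{t'}\gamma(t')}\Big\}.
\end{equation}
The upper bound is proved for an unknown error law and the lower bound for a known one.

Two lines of work are related. The first concerns treatment effects in the tail (Zhang, 2018; HLP; Deuber et al., 2024; Li and Castro-Camilo, 2026; Wang et al., 2026), where the treatment is observed exactly. Extreme value work on measurement error, such as Leng et al.\ (2019) and Yue et al.\ (2026), puts the error on the variable whose tail is studied. The second concerns errors in variables. Fan and Truong (1993) obtained optimal regression rates for a known error law, and Huang and Zhang (2023) treated the mean dose-response curve. An unknown law is usually learned from replicates or instruments (Li and Vuong, 1998; Delaigle, Hall and Meister, 2008; Hu and Schennach, 2008). Without such data, Schennach and Hu (2013) proved identification when the outcome has an additive independent disturbance, and Delaigle and Hall (2016) exploited symmetry of the error. The closest result is that of Gassiat, Le Corff and Leh\'ericy (2022). They identify a multivariate signal under unknown noise by a dependence condition, of which our Assumption~\ref{as:rel}(ii) is a version, and they obtain logarithmic rates for its density. We know of no earlier result that attains the polynomial known-error rate with one measurement, a nonparametric error law and no auxiliary data, even for a central quantile.

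There are three contributions. First, we show that not knowing the error law costs nothing in the minimax exponent. The key is a stability estimate for blind deconvolution in which the smoothing bias stays local (Lemma~\ref{lem:local}). Locality matters because, at the thresholds we need, exceedances from other doses outnumber those from dose $t$ by a power of $N$. Second, we prove that \eqref{eq:r} cannot be improved, and that the optimal rate is $(\log N)^{-s+o(1)}$ when only a variance bound is placed on the error. Third, we obtain uniformly valid simultaneous confidence bands whose widths attain these rates.

Section~\ref{sec:frame} sets out the model. Section~\ref{sec:F} constructs the estimator and studies the survival function. Section~\ref{sec:q} treats the tail index, extreme quantiles and tail means. Section~\ref{sec:TE} gives the upper and lower bounds for the EQTE and EATE, and Section~\ref{sec:end} concludes. Proofs are in the supplementary material.

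\section{Basic Framework}\label{sec:frame}

Let $Y(t)>0$ be the potential outcome at dose $t$, let $Y=Y(T)$, and let $X$ be a vector of covariates. We observe $N$ independent copies of $(W,X,Y)$, where $W=T+U$. Write $\bar F_t(y)=\Pb\{Y(t)>y\}$. Let $q_t(\alpha)$ be the $\alpha$-quantile of $Y(t)$, and let $\TM_t(\alpha)=\E\{Y(t)\mid Y(t)>q_t(\alpha)\}$. The effects defined by HLP are
\[
\mathrm{EQTE}_{t_1,t_2}(\alpha)=\frac{q_{t_1}(\alpha)}{q_{t_2}(\alpha)},\qquad
\mathrm{EATE}_{t_1,t_2}(\alpha)=\frac{\TM_{t_1}(\alpha)}{\TM_{t_2}(\alpha)}.
\]

Fix $M\ge2$, $\beta>0$, $\kappa\ge0$, an integer $s\ge2$ and a nonincreasing function $\varrho:[0,\infty)\to(0,\infty)$. Fix also a class $\cW$ of $[0,1]$-valued functions of $x$ that contains the constants. We assume that, for $0<\delta\le1$, it has a $\delta$-net in the supremum norm of log-cardinality at most $M\delta^{-\kappa}\log(2/\delta)$. Finitely many strata and smooth parametric families give $\kappa=0$. A H\"older ball of order $s_x$ on $[0,1]^d$ gives $\kappa=d/s_x$. Put $\bar y=\max(y,e)$.

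\begin{assumption}[Treatment]\label{as:T}
Given $X$, the treatment is independent of the potential outcomes. Its support is an unknown interval $\cT=[a,b]\subset[-M,M]$, on which its conditional density satisfies $f(t\mid x)\ge1/M$. For each $t\in\cT$, the weight $w_t=1/\{Mf(t\mid\cdot)\}$ belongs to $\cW$.
\end{assumption}

\begin{assumption}[Tail]\label{as:tail}
Each $Y(t)$ has a density bounded by $M$. The function $\lambda=1/\gamma$ is $M$-Lipschitz with values in $[1+1/M,M]$, and for some $c(t)$ with $|\log c(t)|\le M$,
\begin{equation}\label{eq:hall}
\big|\log\bar F_t(y)-\log\{c(t)y^{-\lambda(t)}\}\big|\le My^{-\beta},\qquad y\ge1.
\end{equation}
For all $x$, $y\ge0$ and $0\le j\le s$, the following derivatives are continuous on $\cT$ and satisfy
\begin{equation}\label{eq:smooth}
\big|\partial_t^j\{f(t\mid x)\Pb(Y>y\mid T=t,X=x)\}\big|\le M(\log\bar y)^j\,\bar y^{-\lambda(t)}.
\end{equation}
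\end{assumption}

Condition \eqref{eq:hall} is a uniform version of the Hall class in Remark~1 of HLP. The logarithms in \eqref{eq:smooth} are those produced by differentiating $y^{-\lambda(t)}$. The case $j=0$ says that no covariate value has a much heavier tail than the population. We write $\lambda_*=\min_{\cT}\lambda$.

\begin{assumption}[Error]\label{as:U}
$U$ is independent of $(T,X,Y)$, with $\E U=0$ and $\E U^2\le M$.
\end{assumption}

\begin{assumption}[Relevance]\label{as:rel}
(i) $\sup_y|\Pb(Y>y\mid T=a)-\Pb(Y>y\mid T=b)|\ge\varrho(0)$.
(ii) $\sup_y|\E\{e^{zT}\one(Y>y)\}|\ge\varrho(|z|)$ for all $z\in\mathbb C$.
\end{assumption}

Let $\cP_\infty$ be the set of models that satisfy Assumptions~\ref{as:T}--\ref{as:rel}. For $0<\nu<\infty$, let $\cP_\nu$ be the subset in which the characteristic function $\varphi$ of $U$ obeys
\[
|\varphi(\omega)|\ge M^{-1}(1+|\omega|)^{-\nu},\qquad\omega\in\R.
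\]
Such errors are called ordinary smooth. They need not be symmetric or belong to a parametric family.

For a single model, Assumption~\ref{as:rel} says only that the outcome laws at the two end doses differ and that $\E(e^{zT}\mid Y)$ is not identically zero for any $z$. The function $\varrho$ makes this uniform. Heavy tails supply the condition by themselves.

\begin{prop}\label{prop:rel}
Let Assumptions~\ref{as:T} and~\ref{as:tail} hold. If $\gamma$ has a unique maximizer $t_*$ and $\gamma(a)\ne\gamma(b)$, then Assumption~\ref{as:rel} holds for some $\varrho$. This $\varrho$ depends only on $M$ and on positive lower bounds for $|\lambda(a)-\lambda(b)|$ and for $\Gamma(u)=\inf_{|t-t_*|\ge u}\lambda(t)-\lambda_*$, $u>0$.
\end{prop}

The reason is that very large outcomes come from doses near $t_*$, so the law of $W$ given $Y>y$ tends to that of $t_*+U$. Tail restrictions are used in a similar spirit for two-component mixtures by Jochmans, Henry and Salani\'e (2017). This convergence is typically only logarithmic in $y$, so a polynomial rate needs a further argument.

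\begin{rem}
A constant index is also allowed. Suppose that $Y$ given $T=t$ is distributed as $m(t)Z$, with $m$ positive, continuous and strictly monotone. If $\E(e^{zT}\mid Y)=0$, then $\E\{e^{zT}m(T)^{i\omega}\}=0$ for $\omega$ near zero, and so for all $\omega$ by analyticity. This is impossible, so (ii) holds, and (i) is clear.
\end{rem}

\begin{rem}
Part (ii) cannot be dropped. Let $m_\pm(t)=(1\pm t/10)(1-\cos2\pi t)/2$ on $[0,1]$. Let $D_j=1+\omega_j^{-2}d^2/dt^2$ for two distinct numbers $\omega_1,\omega_2$ close to $2\pi$. Let $p_\pm$ be Pareto densities with a common index and different scales, and let $g$ be the logistic density. Give $(T,Y)$ the density $\sum_\pm D_1m_\pm(t)p_\pm(y)$ and give $U$ the density $D_2g$. Exchanging $D_1$ and $D_2$ leaves the law of $(W,Y)$ unchanged, but changes the limit of $\mathrm{EQTE}_{1/4,1/2}(\alpha)$.
\end{rem}

Throughout, $\eta>0$ is fixed and $\cT_\eta=[a+\eta,b-\eta]$. The constants $c,C>0$, and the meaning of ``large $N$'', depend only on the fixed quantities and on the kernel introduced below. We write $A\preceq B$ if $A\le(\log N)^CB$ for large $N$.

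\section{Estimation of the Survival Function and Its Large Sample Behavior}\label{sec:F}

For a function $w(x)$ with values in $[0,1]$ and a threshold $y\ge0$, define the \emph{profile}
\[
\mu_{w,y}(t)=\E\{w(X)f(t\mid X)\Pb(Y>y\mid T=t,X)\},\qquad t\in\cT,
\]
and set it to zero outside $\cT$. In particular, $\mu_{1,0}$ is the density of $T$. With $\cF g(\omega)=\int e^{i\omega t}g(t)\,dt$, Assumptions~\ref{as:T} and~\ref{as:U} give
\begin{equation}\label{eq:id}
\bar F_t(y)=M\mu_{w_t,y}(t),\qquad
\E\{w(X)\one(Y>y)e^{i\omega W}\}=\varphi(\omega)\,\cF\mu_{w,y}(\omega).
\end{equation}

We keep a candidate model if deconvolving the data by its own error law reproduces its own profiles. Let $k$ be an infinitely differentiable kernel supported in $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\dots,s-1$. Put
\begin{gather*}
k_h=h^{-1}k(\cdot/h),\qquad K_h=k_h*k_h,\qquad \sigma_h=(Nh^{2\nu+1})^{-1/2},\qquad \ell=(\log N)^2,\\
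\delta_N=N^{-1/\{2+(2\nu+1)/s+\kappa\}},\qquad h_1=\delta_N^{1/s},\qquad \cY=\{j/N:j=0,\dots,N^2\}.
\end{gather*}
Split the sample into halves, with sample averages $\E_1$ and $\E_2$. For a candidate $P\in\cP_\nu$ with characteristic function $\varphi$ and profiles $\mu_{w,y}$, the residual on half $j$ is
\[
\xi_{w,y,h}(t)=\frac1{2\pi}\int e^{-i\omega t}\frac{\cF k(h\omega)}{\varphi(\omega)}\,
\E_j\{w(X)\one(Y>y)e^{i\omega W}\}\,d\omega-k_h*\mu_{w,y}(t).
\]
The first term is the deconvolution kernel estimator of Stefanski and Carroll (1990). We measure residuals by
\[
\|\xi\|_h=\sup_{|t|\le5M}|\xi(t)|+\|\xi\|_{L^2(\R)}+h\|\xi'\|_{L^2(\R)}.
\]

\emph{First half.} Let $\cW_N\subset\cW$ be a $\delta_N$-net of the size allowed above. Let $\cV_1$ consist of the constant $1$ and all functions $w\one(w'>w'')$ with $w\in\cW_N\cup\{1\}$ and $w',w''\in\cW_N$. Let $\cC_1$ be the set of $P\in\cP_\nu$ such that
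\begin{align}
|\E_1W-\E_PW|&\le\ell N^{-1/2},\label{eq:T0}\\
\|\xi_{w,y,h_1}\|_{h_1}+|\E_1w(X)-\E_Pw(X)|&\le\ell\delta_N\qquad(w\in\cV_1,\ y\in\cY).\label{eq:T1}
\end{align}

\emph{Second half.} Using only the first half, choose $\check P\in\cC_1$. Let $\cV_2$ consist of the constant $1$ and the weights $\check w_t$ of $\check P$ at multiples $t$ of $1/N$. Let $\cC$ be the set of $P\in\cC_1$ such that, on the second half,
\begin{equation}\label{eq:T2}
\|\xi_{w,y,h}\|_h\le\ell\sigma_h\Big(\bar y^{-\lambda_*}+\frac1{Nh}\Big)^{1/2},\qquad
\frac12\le\frac{\E_2\one(Y>y)+\ell/N}{\E_P\one(Y>y)+\ell/N}\le2
\end{equation}
for all $w\in\cV_2$, $y\in\cY$ and powers of two $h\in[1/N,1]$. Here $\lambda_*$ is that of the candidate.

The estimator of any quantity is its value under an arbitrary member $\tilde P$ of $\cC$, and is marked by a tilde. If $\cC$ is empty, the estimator is arbitrary. Our bounds hold for every choice of $\check P$ and $\tilde P$.

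To see why this works, take two models with the same observable law. By \eqref{eq:id}, the functions
\begin{equation}\label{eq:cross}
\Xi_{y'}=\mu_{1,y'}*\tilde\mu_{w,y}-\tilde\mu_{1,y'}*\mu_{w,y}
\end{equation}
vanish, and they involve neither error law. This is the cross relation of multichannel signal processing (Xu et al., 1995). For any two models, let
\[
\Delta_h(w,y)=\max_{y'\in\cY}\big\{\|K_h*\Xi_{y'}\|_\infty+\|(K_h*\Xi_{y'})'\|_\infty\big\}.
\]
The following deterministic lemma is the core of the paper.

\begin{lemma}\label{lem:local}
There is $h_0>0$ such that the following holds for large $N$. Let $P,\tilde P\in\cP_\infty$ satisfy
\[
\Delta_h(1,0)+|\E_PT-\E_{\tilde P}T|\le\sigma\le h\le h_0.
\]
Then $|\tilde a-a|+|\tilde b-b|\le Ch$. Moreover, for $t\in\cT_\eta$, every $w$ and every $y$ with $h\log\bar y\le1$,
\begin{equation}\label{eq:local}
|\tilde\mu_{w,y}(t)-\mu_{w,y}(t)|\le C\Big[\Delta_h(w,y)+\sigma\bar y^{-\lambda_*}\log\bar y
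+(h\log\bar y)^s\big\{\bar y^{-\lambda(t)}+\bar y^{-\tilde\lambda(t)}\big\}\Big].
\end{equation}
\end{lemma}

The bias in \eqref{eq:local} multiplies only the tails at dose $t$. The much larger factor $\bar y^{-\lambda_*}$ multiplies only the noise level $\sigma$.

\begin{thm}\label{thm:F}
Let $\nu<\infty$. Uniformly over true models $P\in\cP_\nu$, the event $\{P\in\cC\}$ has probability tending to one. On this event, for all $\tilde P\in\cC$, $t\in\cT_\eta$, $y\in\cY$ and $h_1\le h\le(\log N)^{-3}$,
\begin{equation}\label{eq:F}
|\tF_t(y)-\bar F_t(y)|\preceq h^s\{\bar F_t(y)+\tF_t(y)\}+\sigma_h\Big(\bar y^{-\lambda_*}+\frac1{Nh}\Big)^{1/2}.
\end{equation}
In particular, $\sup_{t\in\cT_\eta}\sup_{y\ge0}|\tF_t(y)-\bar F_t(y)|\preceq\delta_N$.
\end{thm}

For $\kappa=0$ we have $\delta_N=N^{-s/(2s+2\nu+1)}$. This is the rate that Fan and Truong (1993) obtained for regression with a known error law.

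\section{Estimate the Tail Index, the Quantile and the Tail Mean}\label{sec:q}

We say that $\cC$ has \emph{accuracy} $R_N(\cdot)$ at $P$ if, for all $\tilde P\in\cC$, $t\in\cT_\eta$ and $1-1/N\le\alpha<1$,
\begin{equation}\label{eq:acc}
|\tilde\gamma(t)-\gamma(t)|\le R_N(t),\qquad
\Big|\log\frac{\tilde q_t(\alpha)}{q_t(\alpha)}\Big|+\Big|\log\frac{\widetilde{\TM}_t(\alpha)}{\TM_t(\alpha)}\Big|
\le R_N(t)\log\frac1{1-\alpha}.
\end{equation}

\subsection{Ordinary Smooth Errors}

\begin{thm}\label{thm:os}
Let $\nu<\infty$ and $P\in\cP_\nu$. For large $N$, on the event $\{P\in\cC\}$, the set $\cC$ has accuracy
\[
R_N(t)=(\log N)^C\{N^{-r(t)}+\delta_N\},
\]
with $r(t)$ given by \eqref{eq:r}. The term $\delta_N$ can be omitted if $\kappa\le\{2\lambda(t)-\lambda_*\}/\beta$.
\end{thm}

The condition on $\kappa$ plays the role of the requirement in HLP that the error in the weights be negligible. To interpret the exponent, write
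\[
\frac1{r(t)}=\Big\{2+\frac1s+\frac{\lambda(t)}\beta\Big\}+\frac{2\nu}s+\frac{\lambda(t)-\lambda_*}\beta.
\]
The braces contain the usual balance of bias and variance for an exactly observed dose. The second term is the classical cost of deconvolution. The third is the cost of the sampling noise contributed by the dose with the heaviest tail. It does not depend on how far that dose is from $t$, and it persists as $\nu\to0$.

\subsection{Arbitrary Errors}

For $\nu=\infty$, which includes Gaussian and uniform errors, we change the construction slightly. Candidates range over $\cP_\infty$, and $\delta_N=N^{-1/(2+\kappa)}$. We keep \eqref{eq:T0}, and replace \eqref{eq:T1} and \eqref{eq:T2} by the cases $j=1$ and $j=2$ of
\begin{equation}\label{eq:T3}
\sup_{|\omega|\le M^{-1/2}}\big|(\E_j-\E_P)\{w(X)\one(Y>y)e^{i\omega W}\}\big|\le\ell\delta_N
\qquad(w\in\cV_j,\ y\in\cY).
\end{equation}

\begin{thm}\label{thm:any}
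Uniformly over true models $P\in\cP_\infty$, the event $\{P\in\cC\}$ has probability tending to one. For each fixed $\zeta>0$ and large $N$, on this event $\cC$ has accuracy $R_N(t)=(\log N)^{-s+\zeta}$.
\end{thm}

\begin{rem}[Unknown $\nu$]
Fix $\bar\nu<\infty$. Compute the set $\cC(\nu)$ for $\nu=\infty$ and for all positive multiples $\nu$ of $1/\log N$ up to $\bar\nu+1$. Choose $\tilde P$ in $\bigcap_{\nu\ge\hat\nu}\cC(\nu)$, where $\hat\nu$ is the smallest of these values that makes the intersection nonempty. Suppose that $P\in\cP_{\nu_0}$ with $\nu_0\le\bar\nu$ or $\nu_0=\infty$. The proofs show that, apart from the common test \eqref{eq:T0}, $P$ fails the tests for any given $\nu\ge\nu_0$ with probability $O(1/N)$. So, with probability tending to one, $P$ and $\tilde P$ both lie in $\cC(\nu)$ for the first grid value $\nu\ge\nu_0$. Changing $\nu$ by $1/\log N$ changes the rates by a constant factor. One estimator therefore attains all these rates without knowing $\nu_0$.
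\end{rem}

\section{Optimal Estimation and Inference for the EQTE and EATE}\label{sec:TE}

Let $\theta_{t_1,t_2}(\alpha)$ denote either effect. We estimate it by its value under a member of $\cC$. Its confidence interval runs from the infimum to the supremum of these values over $\cC$.

\begin{thm}\label{thm:TE}
Let $0<\nu\le\infty$, and take $R_N$ from Theorem~\ref{thm:os} or~\ref{thm:any}. With probability tending to one uniformly over $\cP_\nu$, the following hold simultaneously for all $t_1,t_2\in\cT_\eta$ and $1-1/N\le\alpha<1$. The confidence interval contains $\theta_{t_1,t_2}(\alpha)$, and each of its points $\tilde\theta$ satisfies
\[
\Big|\log\frac{\tilde\theta}{\theta_{t_1,t_2}(\alpha)}\Big|\le\{R_N(t_1)+R_N(t_2)\}\log\frac1{1-\alpha}.
\]
\end{thm}

The dose with the lighter tail determines the rate. The next theorem shows that no estimator does better, even in a randomized experiment with known design and known error law.

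\begin{thm}\label{thm:lower}
Let $\gamma:[0,1]\to(0,1)$ be infinitely differentiable, with a unique maximizer and with $\gamma(0)\ne\gamma(1)$. Let $t_1\ne t_2$ be points of $(0,1)$ with $\gamma(t_1)\le\gamma(t_2)$. Consider either of the following cases.
\begin{enumerate}
\item[(i)] $\nu<\infty$, $\varphi(\omega)=(1+\omega^2)^{-\nu/2}$ and $\rho_N=(\log N)^{-C}N^{-r(t_1)}$ for a suitable $C$.
\item[(ii)] $\nu=\infty$, $U$ is standard normal, $\gamma$ is constant near $t_1$, and $\rho_N=(\log N)^{-s-\zeta}$ for a fixed $\zeta>0$.
\end{enumerate}
If $M$ is large enough and $\varrho$ is small enough, then for large $N$ there are two models $P_0,P_1\in\cP_\nu$ with the following properties. Both have this error law, constant $X$ and $T$ uniform on $[0,1]$. Their index functions are within $o(1/\log N)$ of $\gamma$. For every sequence $\alpha_N\in[1-1/N,1)$ and every estimator $\hat\theta$,
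\[
\max_{j=0,1}\Pb_{P_j}\Big\{\Big|\log\frac{\hat\theta}{\theta_{t_1,t_2}(\alpha_N)}\Big|\ge\rho_N\log\frac1{1-\alpha_N}\Big\}\ge\frac12-o(1).
\]
The same bound holds for the event $|\hat\gamma-\gamma_{P_j}(t_1)|\ge\rho_N$ and every estimator $\hat\gamma$.
\end{thm}

Theorems~\ref{thm:TE} and~\ref{thm:lower} give the minimax rate for the logarithm of either effect. When $\gamma(t_1)\le\gamma(t_2)$ and $\kappa\le\{2\lambda(t_1)-\lambda_*\}/\beta$, it is
\[
N^{-r(t_1)}\log\{1/(1-\alpha_N)\}
\]
for ordinary smooth errors, up to a power of $\log N$. For arbitrary errors it is $(\log N)^{-s+o(1)}\log\{1/(1-\alpha_N)\}$. In both cases it is the same whether or not the error law is revealed.

\section{Conclusion and Discussion}\label{sec:end}

A single noisy measurement of a continuous treatment is enough to estimate its extreme effects at the known-error minimax rate. The estimator defined here inverts tests over an infinite-dimensional class with specified constants. It establishes what is statistically attainable, and we do not claim that it is fast to compute. Since \eqref{eq:cross} is linear in each model's profiles, a convex implementation may be possible. The proof uses the jumps of the treatment density at the ends of its support, which are also implied by the assumptions of HLP. We have not determined the rate for densities that vanish at the ends, nor the exact logarithmic factors.

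\appendix
\section*{Supplementary Material}
\setcounter{section}{1}

We write $D$ for the distributional derivative on $\R$. A profile $\mu$ has $D\mu=\mu(a)\delta_a-\mu(b)\delta_b+\mu'\one_{(a,b)}$, where $\delta_a$ is a point mass. Assumptions~\ref{as:T} and~\ref{as:tail} give $1/M\le b-a\le M$, show that every profile obeys the bounds in \eqref{eq:smooth}, and give $\mu_{1,y}(t)\asymp\bar F_t(y)\asymp\bar y^{-\lambda(t)}$ on $\cT$. Since $\lambda$ is Lipschitz, it follows that
\begin{equation}\label{eq:basic}
\frac{c\,\bar y^{-\lambda_*}}{\log\bar y}\le\Pb(Y>y)\le C\bar y^{-\lambda_*},\qquad
\|\mu_{w,y}\|_1+\|D\mu_{w,y}\|_{\TV}\le C\bar y^{-\lambda_*}\log\bar y\le C.
\end{equation}

\subsection{Preliminary lemmas}

The first lemma is a B\'ezout identity with compactly supported coefficients. Identities of this type go back to H\"ormander (1967), and the operator in the proof is a continuous resultant of the kind studied by Gohberg and Heinig (1976). We give a full proof because we need uniform bounds and the loss of only one derivative.

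\begin{lemma}\label{lem:bezout}
For large $N$ and each $P\in\cP_\infty$, there are $n\le C$, profiles $g_i=\mu_{1,y_i}$ with $y_i\in\cY$, and signed measures $A_i,B_i$ on $[-C,C]$ of total variation at most $C$, such that
\[
\sum_{i=0}^n(A_i*g_i+B_i*Dg_i)=\delta_0.
\]
\end{lemma}

\begin{proof}
Each $\mu_{1,y}$ is within $C/N$ in supremum norm of one with $y\in\cY$. So for large $N$, and for $z$ in any fixed disc, Assumption~\ref{as:rel} holds with $\varrho/2$ in place of $\varrho$ and with suprema over $\cY$. After an affine change of variable we may assume that $\cT=[0,1]$. Put $\cL g(z)=\int e^{zt}g(t)\,dt$.

\textbf{Step 1: thresholds.} Let $g_0=\mu_{1,0}$. By Assumption~\ref{as:rel}(i), we can choose $g_1$ with
\begin{equation}\label{eq:det}
|g_0(0)g_1(1)-g_0(1)g_1(0)|\ge c.
\end{equation}
Hence a linear combination of $g_0$ and $g_1$ with bounded coefficients can be given any bounded end values. Let $p$ have end values $(1,0)$ and let $p_1$ have end values $(0,1)$. Two integrations by parts give $z\cL p(z)=-1+O(1/|z|)$ for $\operatorname{Re}z\le0$, and $ze^{-z}\cL p_1(z)=1+O(1/|z|)$ for $\operatorname{Re}z\ge0$. Thus $|\cL g_0(z)|+|\cL g_1(z)|\ge c/|z|$ outside a fixed disc. On that disc the transforms of all profiles are uniformly Lipschitz. Applying Assumption~\ref{as:rel}(ii) at the points of a fine net gives $g_2,\dots,g_n$, with $n$ fixed, such that
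\begin{equation}\label{eq:nozero}
\max_{i\le n}|\cL g_i(z)|\ge c/(1+|z|),\qquad z\in\mathbb C.
\end{equation}
Let $\mathcal G$ be the closure in $C^1[0,1]^{n+1}$ of all tuples obtained in this way. It is compact, because their $C^2$ norms are bounded. Every member satisfies \eqref{eq:det}, \eqref{eq:nozero} and $g_0\ge c$.

\textbf{Step 2: surjectivity.} Let $L^2_0$ be the subspace of $L^2[0,2]$ of functions with integral zero. We claim that for each tuple in $\mathcal G$ the map
\[
S(u_0,\dots,u_n)=\sum_iu_i*Dg_i
\]
sends $L^2[0,1]^{n+1}$ onto $L^2_0$. Its range lies in $L^2_0$ because each $Dg_i$ has total mass zero.

Put $g=\sum_{i\ge1}\tau^{i-1}g_i$. At each of the countably many zeros of $\cL g_0$, the value of $\cL g$ is a nonzero polynomial in $\tau$. So is $g_0(0)g(1)-g_0(1)g(0)$. Choose a real $\tau$ at which none of these polynomials vanishes. Then $\cL g_0$ and $\cL g$ have no common zero.

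Consider $S_2(u,v)=u*Dg_0+v*Dg$ as a map from $L^2[0,1]^2$ to $L^2[0,2]$. The point masses contribute $g_0(0)u+g(0)v$ on $[0,1]$, and the translate of $-g_0(1)u-g(1)v$ on $[1,2]$. This part is invertible. The rest is an integral operator with bounded kernel, and is compact. So $S_2$ is Fredholm of index zero. Its null space consists of the pairs with $\cL u\,\cL g_0+\cL v\,\cL g=0$, and contains $(g,-g_0)$.

Suppose that the null space has dimension $m\ge2$. Then it has a nonzero element for which $\cL v$ vanishes to order at least $m-1$ at the origin. Since $\cL g_0(0)\ne0$, so does $\cL u$. The $j$-fold primitives of $(u,v)$, for $0\le j\le m-1$, are therefore supported in $[0,1]$ and lie in the null space. Their transforms are $(-z)^{-j}(\cL u,\cL v)$, so they form a basis. Let $(u_*,v_*)$ be the last of them. Then
\[
(\cL g,-\cL g_0)=Q(z)\,(\cL u_*,\cL v_*)
\]
for a polynomial $Q$. There is no common zero, so $Q$ is constant. Thus $g_0$ is a multiple of $v_*$, which is continuous on $\R$. This contradicts the jump of $g_0$ at $0$.

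Hence the null space is one-dimensional, and the range of $S_2$ has codimension one and equals $L^2_0$. This proves the claim. The operator $S$ depends continuously on the tuple in operator norm, and a bounded right inverse persists under small perturbations. By compactness of $\mathcal G$, the right inverses can be chosen with uniformly bounded norms.

\textbf{Step 3: the identity.} Return to the tuple of the model $P$. We have $Dp=\delta_0+p'\one_{[0,1]}$. Let $p_2$ be the combination of $g_0$ and $g_1$ with the same end values as $p'$. Then $(p'-p_2)\one_{[0,1]}$ is Lipschitz on $\R$, and its derivative is an element of $L^2_0$ of bounded norm. By Step~2 and integration, $(p'-p_2)\one_{[0,1]}=\sum_iu_i*g_i$ with $\|u_i\|_2\le C$. Therefore $\delta_0=Dp-p_2-\sum_iu_i*g_i$, which has the required form.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $P,\tilde P\in\cP_\nu$ with $\nu<\infty$, and let $\xi,\tilde\xi$ be their residuals on the same half of the sample. Suppose that $\tau=\max_{y'\in\cY}(\|\xi_{1,y',h}\|_h+\|\tilde\xi_{1,y',h}\|_h)\le h\le1$. Then
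\[
\Delta_h(w,y)\le C\big\{\|\xi_{w,y,h}\|_h+\|\tilde\xi_{w,y,h}\|_h+\tau(\bar y^{-\lambda_*}+\bar y^{-\tilde\lambda_*})\log\bar y\big\}.
\]
\end{lemma}

\begin{proof}
Write $g=\mu_{1,y'}$, $\mu=\mu_{w,y}$, $\xi_0=\xi_{1,y',h}$ and $\xi=\xi_{w,y,h}$, and similarly for $\tilde P$. We have the exact identity
\[
(k_h*g+\xi_0)*(k_h*\tilde\mu+\tilde\xi)=(k_h*\tilde g+\tilde\xi_0)*(k_h*\mu+\xi).
\]
Indeed, the Fourier transform of either side is $\{\cF k(h\omega)\}^2/(\varphi\tilde\varphi)$ times the product of the same two sample averages. Expanding gives
\[
K_h*\Xi_{y'}=k_h*(\tilde g*\xi+\mu*\tilde\xi_0-g*\tilde\xi-\tilde\mu*\xi_0)+\tilde\xi_0*\xi-\xi_0*\tilde\xi.
\]
The left side vanishes for $|t|>2M+1$. For other $t$, the four linear terms involve the residuals only on $[-5M,5M]$. We bound them and their derivatives by letting the derivative fall on the profile and using \eqref{eq:basic}. By Cauchy--Schwarz, the two quadratic terms and their derivatives are at most $h^{-1}\tau(\|\xi\|_h+\|\tilde\xi\|_h)$.
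\end{proof}

\begin{lemma}\label{lem:conc}
Let $P\in\cP_\nu$, $\nu<\infty$, be the true model. For fixed $w$, $y$, $h\in[1/N,1]$ and $x\ge\log N$, with probability at least $1-e^{-x}$,
\[
\|\xi_{w,y,h}\|_h\le C\sigma_h\big\{(x\bar y^{-\lambda_*})^{1/2}+x(Nh)^{-1/2}\big\}.
\]
\end{lemma}

\begin{proof}
We use Bernstein's inequality in a separable Hilbert space (Pinelis, 1994). If $n$ i.i.d.\ variables satisfy $\|Z\|\le B$ and $\E\|Z\|^2\le v$, then their centered average has norm at most $C\{(vx/n)^{1/2}+Bx/n\}$ with probability at least $1-2e^{-x}$.

The residual is a centered average of copies of $Z(t)=w(X)\one(Y>y)L_h(t-W)$, where $\cF L_h(\omega)=\cF k(h\omega)/\varphi(\omega)$. Since $\cF k$ decreases faster than any power,
\[
\|L_h\|_2+h\|L_h'\|_2\le Ch^{-\nu-1/2},\qquad\|L_h\|_\infty+h\|L_h'\|_\infty\le Ch^{-\nu-1}.
\]
The measure $\Pb(W\in\cdot\,,Y>y)$ has a density bounded by $\sup\mu_{1,y}\le M\bar y^{-\lambda_*}$. Hence $\E Z(t)^2$, $\E\|Z\|_2^2$ and $h^2\E\|Z'\|_2^2$ are all at most $C\bar y^{-\lambda_*}h^{-2\nu-1}$. Apply the inequality, with $Cx$ in place of $x$, to $Z$ and $hZ'$ in $L^2(\R)$, and to $Z(t)$ on a grid of mesh $N^{-2}$ in $[-5M,5M]$. Between grid points the residual varies by at most $Ch^{-\nu-2}N^{-2}\le C\sigma_h(Nh)^{-1/2}$.
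\end{proof}

\subsection{Proof of Proposition \ref{prop:rel}}

By \eqref{eq:basic}, $\Pb(|T-t_*|\ge u\mid Y>y)\le C\bar y^{-\Gamma(u)}\log\bar y$. So for each radius $Z$ there is a threshold $y$, depending only on $Z$, $M$ and the lower bound for $\Gamma$, such that $|\E\{e^{z(T-t_*)}\mid Y>y\}|\ge1/2$ for $|z|\le Z$. Multiplying by $|e^{zt_*}|\,\Pb(Y>y)$ gives (ii). For (i), recall that $\Pb(Y>y\mid T=t)\asymp\bar y^{-\lambda(t)}$. At a large fixed $y$, the value at one end is at least twice the value at the other, and both are bounded below. \qed

\subsection{Proof of Lemma \ref{lem:local}}

\textbf{Step 1: one measure links all profiles.} Take $g_i,A_i,B_i$ from Lemma~\ref{lem:bezout} for $P$. Put $\tilde g_i=\tilde\mu_{1,y_i}$ and
\[
\Lambda=\sum_i(A_i*\tilde g_i+B_i*D\tilde g_i).
\]
This is a finite signed measure on $[-C,C]$. For $\mu=\mu_{w,y}$ and $\tilde\mu=\tilde\mu_{w,y}$, Lemma~\ref{lem:bezout} gives $\tilde\mu-\Lambda*\mu=\sum_i(A_i*\Xi_{y_i}+B_i*D\Xi_{y_i})$. Therefore
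\begin{equation}\label{eq:link}
\|K_h*(\tilde\mu-\Lambda*\mu)\|_\infty\le C\Delta_h(w,y).
\end{equation}
Let $f,\tilde f$ be the two densities of $T$, and let $E=\tilde f-\Lambda*f$. Then $K_h*E$ is $O(\sigma)$ and is supported in $[-C,C]$. Integrating it gives $\Lambda(\R)=1+O(\sigma)$.

\textbf{Step 2: the ends localize $\Lambda$.} Write $Df=f(a)\delta_a*(\delta_0+m)$. Here $m$ consists of a bounded density on $[0,b-a]$ and a bounded atom at $b-a\ge1/M$. So $\int e^{-Cv}\,d|m|(v)\le1/2$ for large $C$, and the series
\[
V_+=f(a)^{-1}\delta_{-a}*\sum_{j\ge0}(-m)^{*j}
\]
converges in this weighted norm. The measure $V_+$ is supported in $[-a,\infty)$, has uniformly bounded variation on each bounded set, and satisfies $V_+*Df=\delta_0$. Expanding from the other end gives $V_-$ with the same properties, but supported in $(-\infty,-b]$. With $H_d=\one_{[d,\infty)}$, integration yields $V_+*f=H_0$ and $V_-*f=H_0-1$.

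Let $G=\Lambda*H_0$, $d=\tilde a-a$ and $d'=\tilde b-b$. Then
\begin{equation}\label{eq:V}
V_+*\tilde f=G+V_+*E,\qquad V_-*\tilde f=G-\Lambda(\R)+V_-*E.
\end{equation}
The first function vanishes to the left of $d$, and the second vanishes to the right of $d'$. On bounded sets $K_h*V_\pm*E=O(\sigma)$, and outside a bounded set $G$ equals $0$ or $\Lambda(\R)$. Hence
\begin{equation}\label{eq:sides}
K_h*G=O(\sigma)\ \text{ on }(-\infty,d-h],\qquad K_h*G=1+O(\sigma)\ \text{ on }[d'+h,\infty).
\end{equation}
For small $h_0$ these half-lines must be disjoint, so $d-d'<2h$. The hypothesis is symmetric in the two models. Exchanging them gives $|d-d'|<2h$.

\textbf{Step 3: the remaining window.} Let $Q=V_+*\tilde f$, so that $Df*Q=\tilde f$. For $0\le v<1/M$ this equation reads
\[
f(a)Q(d+v)+\int_0^vf'(a+v-u)Q(d+u)\,du=\tilde f(\tilde a+v).
\]
The function $Q$ is bounded there. Differentiating the equation $s-1$ times shows that $Q$ has bounded $C^{s-1}$ norm on $[d,d+1/M)$. By \eqref{eq:V} and \eqref{eq:sides}, on $[d+3h,d+4h]$ we have
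\[
Q=K_h*Q+O(h^{s-1})=1+O(\sigma+h^{s-1}).
\]
On $[d,d+4h]$, the function $Q$ is within $O(h^{s-1})$ of a polynomial of degree $s-2$. The supremum of such a polynomial on this interval is at most a constant times its supremum on the last quarter. So $Q=1+O(\sigma+h^{s-1})$ on all of $[d,d+4h]$, while $Q=0$ to the left of $d$. Together with \eqref{eq:V} and \eqref{eq:sides}, this shows that $Z=K_h*(G-H_d)$ satisfies
\begin{equation}\label{eq:Z}
|Z(v)|\le C\sigma+Ch^{s-1}\one(|v-d|\le3h),\qquad v\in\R.
\end{equation}

\textbf{Step 4: conclusion.} Since $\Lambda*\mu=G*D\mu$ and $H_d*D\mu=\mu(\cdot-d)$, the bound \eqref{eq:link} becomes
\begin{equation}\label{eq:final}
K_h*\tilde\mu(t)=K_h*\mu(t-d)+Z*D\mu(t)+O\{\Delta_h(w,y)\}.
\end{equation}
Take $\mu=f$, multiply by $t$, and integrate over a fixed interval containing the supports of $K_h*\tilde f$ and $K_h*f(\cdot-d)$. By \eqref{eq:Z}, this gives $\E_{\tilde P}T=\E_PT+d+O(\sigma+h^s)$. Thus $|d|\le C(\sigma+h^s)\le Ch$ and $|d'|\le Ch$, which is the first assertion.

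Now let $t\in\cT_\eta$. For small $h_0$, a $Ch$-neighborhood of $t$ lies inside both supports. Since $h\log\bar y\le1$, the functions $\bar y^{-\lambda(\cdot)}$ and $\bar y^{-\tilde\lambda(\cdot)}$ vary by bounded factors on it. By \eqref{eq:smooth}, \eqref{eq:basic} and \eqref{eq:Z},
\[
|Z*D\mu(t)|+|\mu(t-d)-\mu(t)|\le C\{\sigma\bar y^{-\lambda_*}+h^s\bar y^{-\lambda(t)}\}\log\bar y.
\]
By Taylor's theorem, removing $K_h$ from the two profiles in \eqref{eq:final} costs at most the last term of \eqref{eq:local}. \qed

\subsection{Proof of Theorem \ref{thm:F}}

\textbf{Step 1: coverage.} By Chebyshev's inequality, the true model fails \eqref{eq:T0} with probability $O(\ell^{-2})$. For \eqref{eq:T1}, apply Lemma~\ref{lem:conc} and Hoeffding's inequality with $x=C\delta_N^{-\kappa}\log N$, and take a union bound. Since $(Nh_1)^{-1}\le\sigma_{h_1}^2=\delta_N^{2+\kappa}$, the left side of \eqref{eq:T1} is $O(\delta_N\log N)$ with probability $1-O(1/N)$. Given the first half, \eqref{eq:T2} consists of polynomially many inequalities for fixed functions. They hold with probability $1-O(1/N)$, by Lemma~\ref{lem:conc} with $x=C\log N$ and by Bernstein's inequality for binomial variables.

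\textbf{Step 2: weights.} Let $P,\tilde P$ be any two members of $\cC_1$. For large $N$ we have $C\ell\delta_N\le h_1$, because $s\ge2$. Also $\E T=\E W$ in every model. So Lemmas~\ref{lem:cross} and~\ref{lem:local} apply with $h=h_1$ and $\sigma=C\ell\delta_N$. The ends of the two supports differ by $O(h_1)$. For $t$ at distance at least $\eta/2$ from the ends,
\begin{equation}\label{eq:bulk}
|\tilde\mu_{w,0}(t)-\mu_{w,0}(t)|+|\E_{\tilde P}w(X)-\E_Pw(X)|\le C\tau\qquad(w\in\cV_1),
\end{equation}
where $\tau=\ell\delta_N$.

We now use the device of Yatracos (1985). Let $w,\tilde w\in\cW_N$ be within $\delta_N$ of $w_t,\tilde w_t$, and let $A$ be $\{w>\tilde w\}$ or $\{\tilde w>w\}$. By the definition of the weights,
\[
\mu_{w\one_A,0}(t)=\Pb_P(X\in A)/M+O(\delta_N),\qquad
\tilde\mu_{\tilde w\one_A,0}(t)=\Pb_{\tilde P}(X\in A)/M+O(\delta_N).
\]
Applying \eqref{eq:bulk} to $\one_A$ and $\tilde w\one_A$ gives $\mu_{w\one_A,0}(t)-\mu_{\tilde w\one_A,0}(t)=O(\tau)$. Using both choices of $A$ and $f(t\mid x)\ge1/M$, we obtain
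\begin{equation}\label{eq:w}
\E_P|w_t(X)-\tilde w_t(X)|\le C\tau.
\end{equation}

\textbf{Step 3: survival functions.} Now let $P\in\cC$ be the true model, let $\tilde P\in\cC$ and let $t\in\cT_\eta$. Let $w\in\cV_2$ be the weight of $\check P$ at the grid point nearest to $t$. By \eqref{eq:smooth} with $y=0$, it is within $C/N$ of $\check w_t$. Apply \eqref{eq:w} to the pairs $(P,\check P)$ and $(\tilde P,\check P)$. With \eqref{eq:id} and the case $j=0$ of \eqref{eq:smooth}, this gives
\begin{equation}\label{eq:FM}
|\tF_t(y)-\bar F_t(y)|\le M|\tilde\mu_{w,y}(t)-\mu_{w,y}(t)|+C\tau\{\bar F_t(y)+\tF_t(y)\}.
\end{equation}

Round $h$ up to a power of two. Since $h\ge h_1$, we have $\sigma_h\le\delta_N\le h^s\le h^2$. Thus $\tau\preceq h^s$, and $C\ell\sigma_h\le h$ for large $N$. The second test in \eqref{eq:T2} and \eqref{eq:basic} give $\bar y^{-\tilde\lambda_*}\preceq\bar y^{-\lambda_*}+1/N$ for $y\in\cY$. Lemma~\ref{lem:cross} therefore yields
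\[
\Delta_h(1,0)\le C\ell\sigma_h,\qquad\Delta_h(w,y)\preceq\sigma_h\{\bar y^{-\lambda_*}+(Nh)^{-1}\}^{1/2}.
\]
Lemma~\ref{lem:local} with $\sigma=C\ell\sigma_h$ and \eqref{eq:FM} now give \eqref{eq:F}. Taking $h=h_1$ proves the last assertion for $y\in\cY$. It extends to all $y$ because both survival functions are $M$-Lipschitz and are $O(1/N)$ beyond $N$. \qed

\subsection{Proof of Theorem \ref{thm:os}}

Put $\epsilon=N^{-r(t)}+\delta_N$, $h=\epsilon^{1/s}$ and $y_0=\lceil\epsilon^{-1/\beta}\rceil$. Since $r(t)<\beta\gamma(t)$ and $\gamma(t)\le M/(M+1)$, both $y_0$ and $2y_0$ lie in $\cY$ for large $N$. As $N^{-1}\le\epsilon^{1/r(t)}$, for $y\in\{y_0,2y_0\}$ we have
\[
(Nh)^{-1}\le\sigma_h^2\le\epsilon^{2+\{2\lambda(t)-\lambda_*\}/\beta}\le C\epsilon^2y^{\lambda_*-2\lambda(t)}\le Cy^{-\lambda_*}.
\]
So the last term of \eqref{eq:F} is $O\{\epsilon\bar F_t(y)\}$, and $|\log\{\tF_t(y)/\bar F_t(y)\}|\preceq\epsilon$. By \eqref{eq:hall},
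\[
\big|\log\{\tilde c(t)/c(t)\}-\{\tilde\lambda(t)-\lambda(t)\}\log y\big|\preceq\epsilon,\qquad y\in\{y_0,2y_0\}.
\]
Subtracting the two relations and substituting back gives
\begin{equation}\label{eq:par}
|\tilde\gamma(t)-\gamma(t)|+|\log\{\tilde c(t)/c(t)\}|\preceq\epsilon.
\end{equation}
Let $p=1-\alpha\le1/N$. Inverting \eqref{eq:hall}, and then integrating it in $\TM_t=q_t+p^{-1}\int_{q_t}^\infty\bar F_t$, gives
\begin{align*}
\log q_t(\alpha)&=\gamma(t)\log\{c(t)/p\}+O(p^{\beta\gamma(t)}),\\
\log\TM_t(\alpha)&=\log q_t(\alpha)-\log\{1-\gamma(t)\}+O(p^{\beta\gamma(t)}).
\end{align*}
The remainders are $O(\epsilon)$ because $r(t)<\beta\gamma(t)$. The same is true under $\tilde P$, since $|\tilde\gamma(t)-\gamma(t)|\log N\to0$. Now \eqref{eq:acc} follows from \eqref{eq:par}. The last assertion of the theorem follows by comparing exponents. \qed

\subsection{Proof of Theorem \ref{thm:any}}

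For coverage, apply Hoeffding's inequality with $x=C\delta_N^{-\kappa}\log N$ on a frequency grid of mesh $N^{-2}$. The deviations are $O\{(x/N)^{1/2}\}=O(\delta_N\log N)$. They extend to all frequencies in \eqref{eq:T3} on the event $\E_j|W|\le N$, which has probability $1-O(1/N)$. The test \eqref{eq:T0} is handled as before.

We next extrapolate from low frequencies, as in Meister (2007) and Gassiat, Le Corff and Leh\'ericy (2022). Let two models pass \eqref{eq:T3} on half $j$, and let $\Xi$ be as in \eqref{eq:cross}, with $w\in\cV_j$ and $y,y'\in\cY$. For $|\omega|\le M^{-1/2}$, Assumption~\ref{as:U} gives $|\varphi|,|\tilde\varphi|\ge1/2$. So \eqref{eq:id} and \eqref{eq:T3} give $|\cF\Xi(\omega)|\le C\ell\delta_N$ there. Also $|(\cF\Xi)^{(n)}|\le2(2M)^n$ on $\R$, because $\|\Xi\|_1\le2$ and $\Xi$ is supported in $[-2M,2M]$.

Fix a small $\zeta'>0$, and put $\Omega=(\log N)^{1-\zeta'}$ and $h=(\log N)^{-1+2\zeta'}$. Interpolate the real and imaginary parts of $\cF\Xi$ at the points $mM^{-1/2}/n$, $0\le m<n$. For $|\omega|\le\Omega$, the absolute values of the Lagrange basis polynomials sum to at most $(4\Omega nM^{1/2})^{n-1}/(n-1)!\le(C\Omega)^n$. Hence
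\[
|\cF\Xi(\omega)|\le C\ell\delta_N(C\Omega)^n+4(4M\Omega)^n/n!.
\]
With $n=\lceil4e^2M\Omega\rceil$, this is $O(e^{-\Omega})$, since $n\log\Omega=o(\log N)$. Because $\cF k$ decreases faster than any power and $h\Omega=(\log N)^{\zeta'}$, we get for every fixed $A$
\[
\Delta_h(w,y)\le\max_{y'}\int(1+|\omega|)\,|\cF k(h\omega)|^2\,|\cF\Xi_{y'}(\omega)|\,d\omega=O\{(\log N)^{-A}\}.
\]

Apply Lemma~\ref{lem:local} with $\sigma=O\{(\log N)^{-A}\}$ and $A$ large. On the first half, together with \eqref{eq:T3} at $\omega=0$, it gives \eqref{eq:bulk} with $\tau=h^s$. So \eqref{eq:w} and \eqref{eq:FM} hold with this $\tau$. On the second half, use it at $y_0=\lceil h^{-s/\beta}\rceil$ and $2y_0$. These thresholds are at most a fixed power of $\log N$, so the first two terms of \eqref{eq:local} are negligible. We obtain
\[
|\log\{\tF_t(y)/\bar F_t(y)\}|\le Ch^s(\log\log N)^s,\qquad y\in\{y_0,2y_0\}.
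\]
The rest of the proof of Theorem~\ref{thm:os} now gives accuracy $Ch^s(\log\log N)^{s+1}$. It remains to choose $\zeta'<\zeta/(2s)$. \qed

\subsection{Proof of Theorem \ref{thm:TE}}

On the event $\{P\in\cC\}$ every interval contains the true value. The bound on its points follows from \eqref{eq:acc} at $t_1$ and at $t_2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Constants may now depend on $\gamma$, $t_1$ and $t_2$. Put $\lambda=1/\gamma$. Note that $t_1$ is not the maximizer $t_*$.

\textbf{Case (i).} As in Hall and Welsh (1984), we change the index only above a high threshold. Fix an integer $J\ge\nu$, and put
\[
\epsilon=\{N(\log N)^{2J+4}\}^{-r(t_1)},\qquad h=\epsilon^{1/s},\qquad v_0=\beta^{-1}\log(1/\epsilon).
\]
Let $\psi:\R\to[0,1]$ be smooth and supported in $(-1/2,1/2)$, with $\psi(0)=1$. Let $\pi(n)\in\{0,1\}$ be the parity of the sum of the binary digits of $n$, and define
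\[
\psi_j(t)=\sum_{0\le n<2^J,\ \pi(n)=j}\psi\{(t-t_1)/h-n\},\qquad j=0,1.
\]
This is Prouhet's classical partition. The identity $\sum_{n<2^J}(-1)^{\pi(n)}z^n=\prod_{i<J}(1-z^{2^i})$ shows that, for smooth $F$,
\begin{equation}\label{eq:prouhet}
\Big|\sum_{n<2^J}(-1)^{\pi(n)}F(t+nh)\Big|\le Ch^J\sup_{[t,t+2^Jh]}|F^{(J)}|.
\end{equation}
Under $P_j$, let $\bar F_t(e^v)=\exp\{-\lambda(t)v-\epsilon\psi_j(t)(v-v_0)_+\}$ for $v\ge0$.

\emph{Membership in $\cP_\nu$.} The tail exponent is $\lambda_j=\lambda+\epsilon\psi_j$, and $\log c_j=\epsilon\psi_jv_0=o(1)$. The left side of \eqref{eq:hall} at $y=e^v$ is $\epsilon\psi_j(v_0-v)_+\le e^{-\beta v}/\beta$. The $C^s$ norm of $\epsilon\psi_j$ is bounded, which gives \eqref{eq:smooth}. Proposition~\ref{prop:rel} gives Assumption~\ref{as:rel} with one $\varrho$ for all large $N$. The other conditions are immediate.

\emph{Distance between the observable laws.} The densities of $(T,\log Y)$ under $P_0$ and $P_1$ agree for $v<v_0$. For $v>v_0$ their difference is
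\begin{gather*}
d_v(t)=\sum_{n<2^J}(-1)^{\pi(n)}\Phi_v\big(t,\psi\{(t-t_1)/h-n\}\big),\\
\Phi_v(t,z)=e^{-\lambda(t)v}\big[\{\lambda(t)+\epsilon z\}e^{-\epsilon z(v-v_0)}-\lambda(t)\big].
\end{gather*}
We have $\Phi_v(t,0)=0$. For $|t-t_1|\le Ch$, $0\le z\le1$ and $i\le J$,
\[
|\partial_t^i\Phi_v(t,z)|\le Ca_v,\qquad a_v=\epsilon v^{J+1}e^{-\{\lambda(t_1)-Ch\}v}.
\]
So $\|d_v\|_2^2\le Ca_v^2h$. For a function $g$ that is smooth near $t_1$, substitute $t=t_1+h(u+n)$ in the $n$th term of $\int gd_v$, and apply \eqref{eq:prouhet} to $F=g\,\Phi_v\{\cdot,\psi(u)\}$. This gives
\begin{equation}\label{eq:test}
\Big|\int gd_v\Big|\le Ca_vh^{J+1}\max_{i\le J}\sup_{|t-t_1|\le Ch}|g^{(i)}(t)|.
\end{equation}
In particular, $|\cF d_v(\omega)|\le Ca_vh^{J+1}(1+|\omega|)^J$. Let $f_U$ be the error density. Using this bound for $|\omega|\le1/h$, and the $L^2$ bound on $d_v$ for $|\omega|>1/h$, Plancherel's identity gives
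\[
\|f_U*d_v\|_2^2\le Ca_v^2h^{2\nu+1}.
\]
The density $f_U$ is the Bessel potential kernel of order $\nu$. It is even, positive, and smooth and decreasing on $(0,\infty)$. It is of exact order $|x|^{\nu/2-1}e^{-|x|}$ at infinity, and each derivative is at most of this order. So $f_U(x)\ge ce^{-5|x|/4}$, and \eqref{eq:test} gives $|f_U*d_v(x)|\le Ca_vh^{J+1}e^{-3|x|/4}$ for $|x|\ge3$.

Doses within $1/v$ of $t_*$ are unperturbed. They alone give $(W,\log Y)$ a density of at least $ce^{-5|x|/4}v^{-1}e^{-\lambda_*v}$ at $(x,v)$. Splitting the integral at $|x|=3$, we find that the $\chi^2$ divergence for one observation is at most
\[
Ch^{2\nu+1}\int_{v_0}^\infty a_v^2\,ve^{\lambda_*v}\,dv
\le C\epsilon^2h^{2\nu+1}v_0^{2J+3}e^{-\{2\lambda(t_1)-\lambda_*\}v_0}
=C\epsilon^{1/r(t_1)}v_0^{2J+3}=o(1/N).
\]
Here we used $hv_0\to0$. The total variation distance between the two laws of the sample therefore tends to zero.

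\emph{Separation.} The models agree at $t_2$, and $\lambda_0(t_1)-\lambda_1(t_1)=\epsilon$. Let $p=1-\alpha_N$. Since $r(t_1)\lambda(t_1)<\beta$, we have $\lambda(t_1)v_0\le(1-c)\log(1/p)$. Under $P_j$,
\[
\log q_{t_1}(\alpha_N)=v_0+\frac{\log(1/p)-\lambda(t_1)v_0}{\lambda_j(t_1)},\qquad
\TM_{t_1}(\alpha_N)=\frac{\lambda_j(t_1)}{\lambda_j(t_1)-1}\,q_{t_1}(\alpha_N).
\]
The quantile and the multiplier both decrease in $\lambda_j(t_1)$. So the logarithm of either effect differs between the models by at least $c\epsilon\log(1/p)$, and $\gamma(t_1)$ differs by at least $c\epsilon$. The events that an estimator lies within less than half this distance of the two values are disjoint. Their probabilities under the respective models thus sum to at most $1+o(1)$, which proves case (i).

\textbf{Case (ii).} Choose $0<\vartheta<1$ with $s/\vartheta<s+\zeta$. The norm
\[
\|\chi\|_\vartheta=\frac1{2\pi}\int|\cF\chi(\omega)|\,e^{|\omega|^\vartheta}\,d\omega
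\]
is submultiplicative and dominates the supremum norm. Compactly supported Gevrey functions of order less than $1/\vartheta$ have finite norm. So we can take a real $\chi$ with $\chi(t_1)>0$ and $\|\chi\|_\vartheta\le1$, supported in an interval on which $\lambda$ is constant and which avoids $0$, $1$, $t_2$ and $t_*$. Put
\[
\Omega=2(4\log N)^{1/\vartheta},\qquad\epsilon=\Omega^{-s},\qquad\psi(t)=\chi(t)\cos\{\Omega(t-t_1)\}.
\]
Let the two models be exactly Pareto on $[1,\infty)$, with exponents $\lambda\pm\epsilon\psi$. They belong to $\cP_\infty$ for the same reasons as in case (i).

Expand the density of $\log Y$ on the support of $\chi$ as $(\lambda+\epsilon z)e^{-(\lambda+\epsilon z)v}=\sum_nc_n(v)z^n$, where $z=\pm\psi(t)$. Then $\sum_n\int|c_n(v)|\,dv\le(\lambda+\epsilon)/(\lambda-\epsilon)\le C$. Only odd $n$ contribute to the difference between the models. So the total variation distance for one observation is at most $C\sup_{n\text{ odd}}\|f_U*\psi^n\|_1$.

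For odd $n$, the function $\psi^n$ is a convex combination of the functions $\chi^ne^{im\Omega(t-t_1)}$ with $m$ odd, and $\|\chi^n\|_\vartheta\le1$. Hence, for large $N$,
\[
\|f_U*\psi^n\|_\infty\le\sup_{m\text{ odd}}\sup_\omega e^{-\omega^2/2-|\omega+m\Omega|^\vartheta}\le e^{-(\Omega/2)^\vartheta}=N^{-4}.
\]
Also $|f_U*\psi^n(x)|\le Ce^{-x^2/4}$. Integrating the geometric mean of the two bounds gives $\|f_U*\psi^n\|_1\le CN^{-2}$. The two laws of the sample are therefore within $O(1/N)$ in total variation. The separation argument of case (i), with $v_0=0$, completes the proof. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{J. R. Stat. Soc. B} 78.
\item Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. \emph{Ann. Statist.} 36.
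\item Deuber, D., Li, J., Engelke, S. and Maathuis, M. H. (2024). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. \emph{J. Amer. Statist. Assoc.} 119.
\item Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. \emph{Ann. Statist.} 21.
\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50.
\item Gohberg, I. and Heinig, G. (1976). The resultant matrix and its generalizations II. \emph{Acta Math. Acad. Sci. Hungar.} 28.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12.
\item H\"ormander, L. (1967). Generators for some rings of analytic functions. \emph{Bull. Amer. Math. Soc.} 73.
\item Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76.
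\item Huang, W., Li, S. and Peng, L. (2022). Extreme continuous treatment effects: measures, estimation and inference. arXiv:2209.00246.
\item Huang, W. and Zhang, Z. (2023). Nonparametric estimation of the continuous treatment effect with measurement error. \emph{J. R. Stat. Soc. B} 85.
\item Jochmans, K., Henry, M. and Salani\'e, B. (2017). Inference on two-component mixtures under tail restrictions. \emph{Econometric Theory} 33.
\item Leng, X., Peng, L., Wang, X. and Zhou, C. (2019). Endpoint estimation for observations with normal measurement errors. \emph{Extremes} 22.
\item Li, M. and Castro-Camilo, D. (2026). Tail-calibrated estimation of extreme quantile treatment effects. arXiv:2603.23309.
\item Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. \emph{J. Multivariate Anal.} 65.
\item Meister, A. (2007). Deconvolving compactly supported densities. \emph{Math. Methods Statist.} 16.
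\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
\item Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} 108.
\item Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21.
\item Wang, X., Cai, J.-J., Wang, H. J., Shi, J. Q. and Tang, Y. (2026). Causal inference for heterogeneous extreme quantiles with heavy-tailed outcomes. arXiv:2609.03933.
\item Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.
\item Yue, W., Martinez Hernandez, I., Tawn, J. A., Towe, R. and Varty, Z. (2026). Extreme value inference with measurement error: application to earthquake magnitudes. arXiv:2611.27897.
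\item Zhang, Y. (2018). Extremal quantile treatment effects. \emph{Ann. Statist.} 46.
\end{list}}

\end{document}
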